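# Subdifferentials of Scalarization Functions for Variable Domination Structures: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao, Tammer and Hillmann estimated the limiting subdifferential of the nonlinear scalarization function of a variable domination structure by the coderivative of that structure. In finite dimensions we prove their theorem by one minimization over a compact set and one passage to the limit. No nonsmooth calculus rule is used, and only one of their two qualification conditions is needed. The argument extends to Asplund spaces under a partial normal compactness assumption. Some extra assumption is unavoidable there: the theorem as originally stated is false in every infinite-dimensional Asplund space.

**Key Words:** Variable domination structure, nonlinear scalarization, limiting subdifferential, coderivative, sequential normal compactness.

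**Mathematics subject classifications:** 49J52, 49J53, 90C29

## 1 Introduction

Let $Y$ be an Asplund space, $k\in Y\setminus\{0\}$ a direction, and $C:Y\rightrightarrows Y$ a variable domination structure. Its scalarization function is

$$\varphi(y):=\inf\{t\in\mathbb R:\ y\in tk-C(y)\}. \tag{1}$$

Fix a point $\bar y$ where $\varphi$ is finite and put $\bar z:=(\bar y,\varphi(\bar y)k-\bar y)$. We assume that $\operatorname{gph}C$ is locally closed around $\bar z$, as the definition of the coderivative in [2, Section 2.1] requires. The main theorem of Bao, Tammer and Hillmann [2, Theorem 4.7] asserts that

$$\partial_L\varphi(\bar y)\subseteq\bigcup_{k^*(k)=1}\big(D_L^*C(\bar z)(k^*)+k^*\big) \tag{2}$$

under the following hypotheses (see Section 2 for notation).

**(H)** For every $y\in Y$, the set $C(y)$ is closed, contains $0$, and satisfies $C(y)+(0,+\infty)k\subseteq\operatorname{int}C(y)$ and $\mathbb Rk-C(y)=Y$.

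**(Q1)** If $k^*(k)=0$ and $-k^*\in D_L^*C(\bar z)(k^*)$, then $k^*=0$.

**(Q2)** If $k^*(k)=0$ and $k^*\in D_L^*\varphi(\bar y)(0)$, then $k^*=0$.

Our goal is a direct proof. The statement, which we take from the 2016 report, also needs a correction: **it is valid in $Y$ if and only if $\dim Y<\infty$.** In these spaces Theorem 3.2 proves it in full, without (Q2) and with (H) weakened. In every other Asplund space Proposition 4.1 gives a counterexample, and Theorem 3.2 restores (2) under a compactness condition that is automatic in finite dimensions.

The closest earlier work is the following.

— For a fixed set $C(y)\equiv A$, function (1) is the separating functional of Gerth and Weidner [7]. Its subdifferentials for nonconvex $A$ were studied by Nam and Zălinescu [11], Nam and Lafferriere [10], and Bao and Tammer [1]. Minimal time functions with moving targets also appear in [10]. There the target's parameter and the starting point are independent variables, whereas in (1) they coincide.

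— For variable structures, the argument in [2] passes through six propositions and an auxiliary mapping from $Y$ to $Y\times\mathbb R$. It invokes the coderivative chain rule, the coderivative sum rule and the normal cone intersection rule of [9].

— One can also regard $\operatorname{epi}\varphi$ as a linear inverse image of $\operatorname{gph}C$ and quote [13, Theorem 6.14] or, under a compactness assumption, [9, Theorem 3.8]. This moves the work into the quoted rule. The proof in [13] uses a smooth supporting function, a sequence of penalized problems, a boundedness argument for the multipliers, and a second limit to reach limiting normals. The proof in [9] uses the extremal principle and the fuzzy and exact intersection rules.

We instead lower a tangent affine function of $\varphi$ slightly. The result $h$ lies below $\varphi$ on a small ball, so $\|y+c-h(y)k\|$ is small but positive on the corresponding part of $\operatorname{gph}C$. Minimizing it yields a multiplier of norm one, and a single limit finishes the proof. The device of minimizing the residual of a slightly infeasible system is classical. It underlies Clarke's proof of the multiplier rule [4] and the proof of the Kruger–Mordukhovich extremal principle [9, Chapter 2]. Our contributions are its direct use with this affine function, and the counterexample.

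Section 2 fixes notation and tools. Section 3 proves the estimate, and Section 4 shows that it can fail without compactness.

## 2 Preliminaries

### 2.1 Generalized differentiation

Products carry the norm $\|(y,c)\|=(\|y\|^2+\|c\|^2)^{1/2}$. We write $B(z,r)$ for a closed ball and $B^*$ for the closed dual unit ball. Finite products of Asplund spaces are Asplund, and the dual unit ball of an Asplund space is weak\* sequentially compact [9].

The **Fréchet normal cone** $\widehat N(z;\Omega)$ at $z\in\Omega$ consists of all $z^*$ such that

$$z^*(z'-z)\le o(\|z'-z\|)\quad\text{as } z'\to z,\ z'\in\Omega .$$

In particular, for $z^*\in\widehat N(z;\Omega)$,

$$z+\tau d\in\Omega\ \text{ for arbitrarily small }\tau>0\quad\Longrightarrow\quad z^*(d)\le0. \tag{3}$$

The **limiting normal cone** $N_L(z;\Omega)$ consists of the weak\* limits of sequences $z_n^*\in\widehat N(z_n;\Omega)$ with $z_n\to z$ in $\Omega$. The **coderivative** and the **limiting subdifferential** are

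$$\begin{aligned}
D_L^*C(\bar z)(k^*)&:=\{u^*:\ (u^*,-k^*)\in N_L(\bar z;\operatorname{gph}C)\},\\
\partial_L\varphi(\bar y)&:=\{y^*:\ (y^*,-1)\in N_L((\bar y,\varphi(\bar y));\operatorname{epi}\varphi)\}.
\end{aligned}$$

The coderivative in (Q2) is defined likewise from $\operatorname{gph}\varphi$.

The next two standard results replace the theorems of Weierstrass and Fermat in infinite dimensions. Neither is needed when $\dim Y<\infty$.

**Lemma 2.1.** (Ekeland [5]) *Let $\Omega$ be a closed subset of a Banach space, $f:\Omega\to[0,+\infty)$ be continuous, and $z_0\in\Omega$ satisfy $f(z_0)\le a\rho$ with $a,\rho>0$. Then some $z_1\in\Omega\cap B(z_0,\rho)$ minimizes $f+a\|\cdot-z_1\|$ over $\Omega$.*

**Lemma 2.2.** (Fabian [6]; see [9, Theorem 2.33]) *Let $\psi$ be a convex Lipschitz function on an Asplund space, and let $z_1$ minimize $\psi$ over a closed set $\Omega$. For each $\eta>0$ there are $z\in\Omega\cap B(z_1,\eta)$ and $z'\in B(z_1,\eta)$ with*

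$$0\in\partial\psi(z')+\widehat N(z;\Omega)+\eta B^*,$$

*where $\partial$ is the subdifferential of convex analysis.*

### 2.2 The scalarization function

Put $G:=\operatorname{gph}C$. From (H) we keep only the consequence

$$C(y)\text{ is closed}\quad\text{and}\quad C(y)+[0,+\infty)k\subseteq C(y)\qquad\text{for all }y\in Y. \tag{4}$$

Under (4), the set of admissible $t$ in (1) is closed and stable under increasing $t$. Hence

$$(y,t)\in\operatorname{epi}\varphi\iff(y,tk-y)\in G. \tag{5}$$

Our compactness condition is the following.

**(P)** Whenever $z_n\to\bar z$ in $G$ and $(u_n^*,-v_n^*)\in\widehat N(z_n;G)$,

$$\big[\,v_n^*\xrightarrow{w^*}0\ \text{ and }\ \|u_n^*+v_n^*\|\to0\,\big]\quad\Longrightarrow\quad\|v_n^*\|\to0 .$$

In the language of [9], this is partial sequential normal compactness of $(I+C)^{-1}$. It always holds in finite dimensions, where weak\* and norm convergence agree.

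## 3 Subdifferentials for variable domination structures

We first turn a normal to the epigraph of $\varphi$ into an approximate normal to $G$.

**Proposition 3.1.** *Let $Y$ be Asplund, let (4) hold, and let $(y_0^*,-1)\in\widehat N((y_0,t_0);\operatorname{epi}\varphi)$. Suppose that $G$ is locally closed around $z_0:=(y_0,t_0k-y_0)$. Then for each $\varepsilon>0$ there are $z\in G\cap B(z_0,\varepsilon)$ and $k^*\in Y^*$ with*

$$\|k^*\|=1\quad\text{and}\quad\big(k^*(k)y_0^*-k^*,\,-k^*\big)\in\widehat N(z;G)+3\varepsilon B^*. \tag{6}$$

*Proof.* Put $\delta:=\varepsilon/\|k\|$. For $r\in(0,\varepsilon)$ consider

$$h(y):=t_0+y_0^*(y-y_0)-\delta r .$$

If $\|y-y_0\|\le r$, the vector $(y,h(y))-(y_0,t_0)$ has norm at most $(1+\|y_0^*\|+\delta)r$, while $(y_0^*,-1)$ takes the value $\delta r$ on it. By the definition of a Fréchet normal, for small $r$ none of these points $(y,h(y))$ lies in $\operatorname{epi}\varphi$.

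Fix such an $r$ for which $\Omega:=G\cap B(z_0,r)$ is closed. By (5), the convex Lipschitz function

$$f(y,c):=\|y+c-h(y)k\|$$

is positive on $\Omega$. Moreover, $f(z_0)=\varepsilon r$. Since $f$ is a norm composed with a continuous affine map, every subgradient at a point where $f>0$ has the form

$$\big(k^*-k^*(k)y_0^*,\ k^*\big)\quad\text{with}\quad\|k^*\|=1. \tag{7}$$

*Euclidean case.* Let $z$ minimize $f+\frac{\varepsilon}{r}\|\cdot-z_0\|^2$ over the compact set $\Omega$. The minimum is at most $\varepsilon r$ and $f(z)>0$, so $\|z-z_0\|<r$. Thus $z$ is a local minimizer over $G$ of a function differentiable at $z$. The definition of $\widehat N$ gives

$$-\nabla f(z)-\tfrac{2\varepsilon}{r}(z-z_0)\in\widehat N(z;G),$$

and (6) follows from (7).

*General case.* By Lemma 2.1, some $z_1\in\Omega\cap B(z_0,r/2)$ minimizes $\psi:=f+2\varepsilon\|\cdot-z_1\|$ over $\Omega$. Apply Lemma 2.2 with $\eta<r/2$ so small that $f>0$ on $B(z_1,\eta)$. Then $\|z-z_0\|<r$, so $\widehat N(z;\Omega)=\widehat N(z;G)$. As $\partial\psi(z')\subseteq\partial f(z')+2\varepsilon B^*$ and $\eta<\varepsilon$, we get

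$$0\in\partial f(z')+\widehat N(z;G)+3\varepsilon B^*.$$

Again (6) follows from (7). □

Passing to the limit gives the main result.

**Theorem 3.2.** *Let $Y$ be Asplund, let (4) hold, let $\varphi(\bar y)$ be finite, and let $G$ be locally closed around $\bar z$. Assume (Q1). If $\dim Y=\infty$, assume also (P). Then*

$$\partial_L\varphi(\bar y)\subseteq\bigcup_{k^*(k)=1}\Big(D_L^*C\big(\bar y,\varphi(\bar y)k-\bar y\big)(k^*)+k^*\Big).$$

*Proof.* Let $y^*\in\partial_L\varphi(\bar y)$. After rescaling by factors tending to $1$, the definition provides normals $(y_n^*,-1)\in\widehat N((y_n,t_n);\operatorname{epi}\varphi)$ with $(y_n,t_n)\to(\bar y,\varphi(\bar y))$ and $y_n^*\xrightarrow{w^*}y^*$. The sequence $(y_n^*)$ is bounded, being weak\* convergent.

For large $n$, apply Proposition 3.1 with $\varepsilon=1/n$. We obtain $z_n\to\bar z$ in $G$, unit functionals $k_n^*$, and $(u_n^*,-v_n^*)\in\widehat N(z_n;G)$ such that

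$$\|v_n^*-k_n^*\|\to0\quad\text{and}\quad\|u_n^*+v_n^*-k_n^*(k)y_n^*\|\to0. \tag{8}$$

Along a subsequence, $k_n^*\xrightarrow{w^*}k^*$. With $\alpha:=k^*(k)$, this gives

$$\alpha y^*-k^*\in D_L^*C(\bar z)(k^*). \tag{9}$$

By (4), we may use (3) with $d=(0,k)$. Hence $v_n^*(k)\ge0$, and so $\alpha\ge0$.

Suppose that $\alpha=0$. Then (9) and (Q1) give $k^*=0$. In finite dimensions this contradicts $\|k_n^*\|=1$. In infinite dimensions, (8) yields $v_n^*\xrightarrow{w^*}0$, $\|u_n^*+v_n^*\|\to0$ and $\|v_n^*\|\to1$, contradicting (P).

Thus $\alpha>0$. Dividing (9) by $\alpha$ gives

$$y^*\in D_L^*C(\bar z)(k^*/\alpha)+k^*/\alpha,\qquad (k^*/\alpha)(k)=1. \qquad\square$$

The theorem is unaffected by an equivalent renorming. In finite dimensions it therefore needs only the Euclidean case of Proposition 3.1.

Condition (P) also holds in several familiar infinite-dimensional settings. Recall that $G$ is *sequentially normally compact* (SNC) at $\bar z$ if every weak\* null sequence of Fréchet normals at points tending to $\bar z$ is norm null.

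**Corollary 3.3.** *Let $Y$ be Asplund, let (4) hold, let $\varphi(\bar y)$ be finite, and let $G$ be locally closed around $\bar z$. Then (2) holds in each of the following cases:*

(a) *$G$ is SNC at $\bar z$ and (Q1) holds;*

(b) *there is a cone $K$ with $k\in\operatorname{int}K$ and $C(y)+K\subseteq C(y)$ for all $y$ near $\bar y$;*

(c) *$C(y)\equiv A$ is constant, in which case (2) reads*

$$\partial_L\varphi(\bar y)\subseteq\{k^*:\ k^*(k)=1,\ -k^*\in N_L(\varphi(\bar y)k-\bar y;A)\}.$$

*Proof.* (a) The premises of (P) imply $(u_n^*,-v_n^*)\xrightarrow{w^*}0$, so SNC gives (P).

(b) Choose $\rho>0$ with $B(k,\rho)\subseteq K$. By (3), every Fréchet normal $(u^*,-v^*)$ to $G$ near $\bar z$ has $v^*\ge0$ on $K$. The same then holds for limiting normals at $\bar z$. In both cases $\rho\|v^*\|\le v^*(k)$, which gives (P) and (Q1).

(c) Here $G=Y\times A$, so every normal to $G$ has first component $0$. Both (P) and (Q1) follow. □

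Case (c) contains [2, Corollary 4.8] in Asplund spaces.

## 4 A counterexample in infinite dimensions

The proof in [2] applies the intersection rule on the grounds that a set $\Omega_1\subseteq Y\times\mathbb Rk\times\mathbb R$ is SNC in $Y\times Y\times\mathbb R$. However, every $(0,v^*,0)$ with $v^*(k)=0$ is a Fréchet normal to that set. By the Josefson–Nissenzweig theorem [8, 12], the dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. Applied to $Y/\mathbb Rk$, this shows that $\Omega_1$ is not SNC when $\dim Y=\infty$.

We now show that the conclusion itself fails. For related failures of general calculus rules in infinite dimensions, see [3, 14].

**Proposition 4.1.** *Let $Y$ be an infinite-dimensional Asplund space and $k\in Y\setminus\{0\}$. There is a mapping $C:Y\rightrightarrows Y$ with closed graph, satisfying (H), such that $\varphi$ is Lipschitz, (Q1) and (Q2) hold at $\bar y=0$, and (2) fails there.*

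*Proof.* Identify $Y$ with $W\times\mathbb R$, where $W$ is a closed hyperplane and $k=(0,1)$. Choose unit functionals $e_n^*\xrightarrow{w^*}0$ in $W^*$ and vectors $e_n\in W$ with $e_n^*(e_n)=1$. For $W=\ell_2$, the standard basis will do. For $n\ge1$ put

$$g_n(w,s):=\max\big\{0,\ 4^{-n}-|s-2\cdot4^{-n}|-n|e_n^*(w)|\big\}.$$

This function vanishes unless $s\in I_n:=[4^{-n},3\cdot4^{-n}]$, and the intervals $I_n$ are disjoint. The series $g:=\sum_n g_n$ converges uniformly, so $g$ is continuous. Also $0\le g\le1$. Define

$$C(w,s):=\{(v,q)\in W\times\mathbb R:\ q\ge g(w+v,s)-1\}.$$

The graph is closed. Each value contains $0$ and is the epigraph of a finite continuous function, so (H) holds.

*The left-hand side of (2).* From (1),

$$\varphi(w,s)=s-1+g(0,s).$$

Since $g(0,\cdot)=\sup_n g_n(0,\cdot)$ is $1$-Lipschitz, $\varphi$ is Lipschitz with some constant $L$. Every Fréchet normal $(y^*,\lambda)$ to $\operatorname{gph}\varphi$ therefore satisfies $\|y^*\|\le L|\lambda|$. Hence $D_L^*\varphi(0)(0)=\{0\}$, and (Q2) holds. For $4^{-n}<s<2\cdot4^{-n}$ the derivative of $\varphi$ is $(0,2)$, so

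$$(0,2)\in\partial_L\varphi(0). \tag{10}$$

*The right-hand side of (2).* Let $(w^*,\beta,v^*,\gamma)$ be a Fréchet normal to $G$ at $(w,s,v,q)$. We test it by (3). The directions $(d,0,-d,0)$ with $d\in W$ give $v^*=w^*$. There are two cases.

- Suppose that $s\notin\bigcup_nI_n$. Then $g(\cdot,s)=0$, so the directions $(d,0,0,0)$ give $w^*=0$. Points outside $\bigcup_n I_n$ approach $s$ from both sides, so the directions $(0,\pm1,0,0)$ give $\beta=0$.

- Suppose that $s\in I_n$. Then $g=g_n$ near $(w+v,s)$. The directions $(d,0,0,0)$ with $d\in\ker e_n^*$ give $w^*=\theta e_n^*$ for some $\theta\in\mathbb R$. Choose $\sigma\in\{-1,1\}$ with $\sigma e_n^*(w+v)\ge0$. Moving by $\tau(\sigma e_n/n,\pm1,0,0)$ with $\tau>0$ increases $n|e_n^*(w+v)|$ by $\tau$ and decreases $|s-2\cdot4^{-n}|$ by at most $\tau$. Thus $g_n$ does not increase, and (3) gives $\sigma\theta/n\pm\beta\le0$. Hence $|\beta|\le|\theta|/n$.

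Now take a weak\* convergent sequence of such normals at points tending to $\bar z$. It is bounded, so the coefficients $\theta$ are bounded. If the second case occurs infinitely often, its indices $n$ tend to infinity because $s\to0$. Consequently $w^*=v^*\xrightarrow{w^*}0$ and $\beta\to0$ along the sequence. This proves

$$N_L(\bar z;G)\subseteq\{(0,0,0,\gamma):\ \gamma\in\mathbb R\}.$$

Therefore $u^*\in D_L^*C(\bar z)(k^*)$ forces $u^*=0$ and $k^*=(0,k^*(k))$. It follows that (Q1) holds and that the right-hand side of (2) is contained in $\{(0,1)\}$. By (10), inclusion (2) fails. □

**Remark 4.2.** The standing assumption that $G$ is locally closed cannot be omitted either, even for $Y=\mathbb R^2$ and $k=(0,1)$. Let $\mu(w)=2-1/j$ if $w$ is rational with least positive denominator $j$, and $\mu(w)=1$ otherwise. Put

$$C(w,s):=\{(v,q):\ q\ge-\mu(w)|w+v|\}.$$

Then $\varphi(w,s)=s$ and $\operatorname{cl}G=\{(w,s,v,q):q\ge-2|w+v|\}$. Every point of $G$ is interior to $\operatorname{cl}G$ or lies on its concave edge $q=w+v=0$. Fréchet normals are unchanged by taking closures, so all normals at points of $G$ vanish. Thus (H), (Q1) and (Q2) hold, while the right-hand side of (2) is empty and the left-hand side is $\{(0,1)\}$.

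## Conclusions

In finite dimensions, the estimate of [2, Theorem 4.7] follows from (4), local closedness of the graph and (Q1) by one minimization and one limit. In infinite-dimensional Asplund spaces the original statement is false, and the same argument proves it once (P) is added.

## References

[1] Bao TQ, Tammer C. Subdifferentials and SNC property of scalarization functionals with uniform level sets and applications. Optimization Online, preprint 7060; 2019.

[2] Bao TQ, Tammer C, Hillmann M. Subdifferentials of nonlinear scalarization functions and applications. Report No. 06, Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg; 2016.

[3] Borwein JM, Zhu QJ. Limiting convex examples for nonconvex subdifferential calculus. J. Convex Anal. 5 (1998) 221–235.

[4] Clarke FH. A new approach to Lagrange multipliers. Math. Oper. Res. 1 (1976) 165–174.

[5] Ekeland I. On the variational principle. J. Math. Anal. Appl. 47 (1974) 324–353.

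[6] Fabian M. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. 30 (1989) 51–56.

[7] Gerth C, Weidner P. Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. 67 (1990) 297–320.

[8] Josefson B. Weak sequential convergence in the dual of a Banach space does not imply norm convergence. Ark. Mat. 13 (1975) 79–89.

[9] Mordukhovich BS. Variational analysis and generalized differentiation. I. Basic theory. Berlin: Springer; 2006.

[10] Nam NM, Lafferriere G. Lipschitz properties of nonsmooth functions and set-valued mappings via generalized differentiation and applications. arXiv:1302.1794; 2013.

[11] Nam NM, Zălinescu C. Variational analysis of directional minimal time functions and applications to location problems. arXiv:1301.0937; 2013.

[12] Nissenzweig A. w\* sequential convergence. Israel J. Math. 22 (1975) 266–272.

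[13] Rockafellar RT, Wets RJ-B. Variational analysis. Berlin: Springer; 1998.

[14] Vanderwerff J, Zhu QJ. A limiting example for the local "fuzzy" sum rule in nonsmooth analysis. Proc. Amer. Math. Soc. 126 (1998) 2691–2697.
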